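# BEST RATIONAL APPROXIMATION AND OPERATION COUNTS FOR TWO MATRIX EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the maximal solutions of $X\pm A^*X^{-1}A=I$ can be approximated by rational functions of $A$ and $A^*$ with scalar coefficients. Let the numerical radius of $A$ be at most $\rho/(1\pm\rho^2)$, where $0<\rho<1$. For matrices of order at least $n+2$, the smallest worst-case relative error in degree $n$ is exactly $2\rho^{2n+2}/(1+\rho^{4n+4})$ for both equations. It is attained by a multiple of the $n$th basic fixed point iterate. Consequently, in the worst case and for large order, cyclic reduction uses the least possible number of matrix products and inversions, up to a constant factor. For tolerances at most $1-\rho$, this remains true when the algorithms may use LU and QR factorizations without pivoting, and parameters that depend on $A$ in any way.

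*Mathematics Subject Classification.* Primary 15A24, 41A20; Secondary 65F45, 65Y20.

*Key words and phrases.* Maximal solution, numerical radius, rational approximation, cyclic reduction, lower bounds.

## 1. Introduction

This paper asks how much work is needed to solve

$$X+A^*X^{-1}A=Q \tag{1.1}$$

and

$$X-A^*X^{-1}A=Q, \tag{1.2}$$

where $A,Q\in\mathbf C^{m\times m}$ and $Q>0$. Inequalities between Hermitian matrices refer to the semidefinite order. The solution of interest is the maximal Hermitian solution $X_+$. It always exists for (1.2) [9], and it exists for (1.1) whenever there is a positive definite solution [8].

Guo and Lancaster [13] bounded the convergence factor of the basic fixed point iteration by the squared spectral radius of $X_+^{-1}A$. For (1.1), they showed that this radius is less than one exactly when $r(Q^{-1/2}AQ^{-1/2})<1/2$, where $r$ is the numerical radius. The case of spectral radius one is called critical.

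Later work introduced better starting values [15], shifts [6], cyclic reduction [19] and the closely related doubling algorithm [18]. The last two converge quadratically in the noncritical case, and at least linearly with rate $1/2$ in the critical case [12], [5]. A survey is given in [23]. All these results are upper bounds for particular methods.

There is a good reason to look for much faster methods. For normal $A$ and $Q=I$, the solution is given by a matrix square root (see [26]). Square roots have very good rational approximations, due to Zolotarev and Newman [20], [21]. Iterations built on them need a number of steps that is only doubly logarithmic in the condition number. We show that this gain is lost for general matrices.

Write $\sigma=1$ for (1.1) and $\sigma=-1$ for (1.2). The *relative error* of a matrix $F$ is

$$\|X_+^{-1/2}(F-X_+)X_+^{-1/2}\|.$$

This quantity, the fixed point iteration and cyclic reduction are all invariant under congruence. We therefore take $Q=I$ and write $X_+=X_+(A)$. For $0<\rho<1$, put

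$$a=\frac{\rho}{1+\sigma\rho^2},\qquad \mathcal A_m(\rho)=\{A\in\mathbf C^{m\times m}: r(A)\le a\}.$$

As $\rho$ varies, these classes cover every equation (1.2) and every noncritical equation (1.1). We shall see that $\rho$ is the largest spectral radius of $X_+^{-1}A$ on the class. Define

$$\varepsilon_n=\frac{2\rho^{2n+2}}{1+\rho^{4n+4}},\qquad
\kappa_n=\frac{1+\varepsilon_n}{1-\varepsilon_n}=\left(\frac{1+\rho^{2n+2}}{1-\rho^{2n+2}}\right)^2. \tag{1.3}$$

Our main result is Theorem 5.1. If $m\ge n+2$, the smallest worst-case relative error of a rational function of degree at most $n$, defined throughout $\mathcal A_m(\rho)$, is exactly $\varepsilon_n$. The competing functions include every formula in $A$ and $A^*$, with scalar coefficients, in which $A$ occurs at most $n$ times. A multiple of the $n$th fixed point iterate is a best approximation.

Let $N$ be the least $n$ with $\varepsilon_n\le\varepsilon$. For $m>N$, it follows that the number of products and inversions needed for relative error $\varepsilon$ is of order $\log(N+1)$, which is the cost of cyclic reduction. We also treat algorithms that may use factorizations without pivoting, and scalars, diagonal matrices and rank-one matrices chosen with full knowledge of $A$. For $\varepsilon\le1-\rho$, their optimal worst-case cost is of order $\log\min\{m,N\}$, up to an additive constant. These are counts of operations on whole matrices in exact arithmetic. They do not cover methods such as the QZ algorithm, which work on individual entries.

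We know of no earlier lower bounds of this kind for (1.1) or (1.2). The closest work concerns low-rank updates of rational matrix functions [2], upper bounds on numerical ranks for quadratic matrix equations [3], [17], and rank lower bounds for the exact computation of noncommutative polynomials [22], [24]. Our proof for (1.1) needs a topological argument. Its idea, applying the Borsuk–Ulam theorem to a sphere of Blaschke products, comes from the work of Fisher and Micchelli on $n$-widths [10].

Section 2 gives the error bound for the fixed point iteration. Section 3 introduces rational functions, and Section 4 constructs the matrices on which they are tested. The best approximation theorems are proved in Section 5. Sections 6 and 7 contain the operation counts.

We use $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. All integrals are over the unit circle with normalized arc length.

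## 2. Basic fixed point iteration

Both equations are covered by the following recursion.

**Algorithm 2.1.**
$$X_0=I,\qquad X_{n+1}=I-\sigma A^*X_n^{-1}A,\quad n=0,1,\ldots.$$

We need these known facts.

**Theorem 2.2** (cf. [8], [9], [13]). *Suppose that the equation has a positive definite solution. Then $X_n\to X_+$ and $\sigma^{n+1}(X_n-X_+)\ge0$. The eigenvalues of $X_+^{-1}A$ lie in the closed unit disk.*

Let $M$ be the self-adjoint operator on square summable sequences $\xi_0,\xi_1,\ldots$ in $\mathbf C^m$ given by

$$(M\xi)_j=A\xi_{j-1}+A^*\xi_{j+1},\qquad \xi_{-1}=0.$$

Let $M_n$ be its compression to the blocks $0,\ldots,n$, extended by zero, and let $Eh=(h,0,0,\ldots)$. We identify $\xi$ with the function $\xi(z)=\sum\xi_jz^j$ in the Hardy space $H^2$. Then $\langle M\xi,\xi\rangle=2\operatorname{Re}\int z\,\xi^*A\xi$, so $\|M_n\|\le\|M\|\le2r(A)$.

**Lemma 2.3.** *If $A\in\mathcal A_m(\rho)$, then $X_+$ exists and*

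$$X_n^{-1}=E^*(I-\sigma M_n^2)^{-1}E,\qquad X_+^{-1}=E^*(I-\sigma M^2)^{-1}E. \tag{2.1}$$

*If $\sigma=1$, then also*

$$h^*X_+h=\min\left\{\int\left(|\xi|^2-2\operatorname{Re}z\,\xi^*A\xi\right):\ \xi\in H^2,\ \xi(0)=h\right\}. \tag{2.2}$$

*Proof.* The operators $I-\sqrt\sigma M_n$ have uniformly bounded inverses. For $\sigma=1$ they are positive definite, since $2a<1$. Block elimination from block $n$ down to block $0$ has the pivots $X_0,\ldots,X_n$. Hence

$$X_n^{-1}=E^*(I-\sqrt\sigma M_n)^{-1}E.$$

Conjugation by $\operatorname{diag}((-1)^jI)$ changes the sign of $M_n$ and fixes $E$. Averaging over the two signs gives the first formula in (2.1).

Since $M_n\to M$ strongly, $X_n^{-1}$ tends to the positive definite matrix $E^*(I-\sigma M^2)^{-1}E$. The equation therefore has a positive definite solution, and Theorem 2.2 gives the second formula. For $\sigma=1$ we also have $X_+^{-1}=E^*(I-M)^{-1}E$. Thus $X_+$ is the Schur complement of $I-M>0$ onto block $0$, and (2.2) is its variational characterization. □

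The matrix $S=X_+^{-1}A$ satisfies

$$X_+=I-\sigma A^*S,\qquad \sigma A^*S^2-S+A=0. \tag{2.3}$$

Suppose that $Sv=\lambda v$ with $|v|=1$ and $\lambda\ne0$, and put $\alpha=v^*Av$. Then $1=\alpha/\lambda+\sigma\lambda\bar\alpha$. Taking real parts gives $|\lambda|\le a(1+\sigma|\lambda|^2)$. Since $|\lambda|\le 1$, we get $|\lambda|\le\rho$. Equality holds for $A=aI$, which explains the parameter $\rho$.

The next theorem bounds the error at every step. Its proof is the moment argument used for Gauss quadrature and conjugate gradients (see [11]).

**Theorem 2.4.** *If $A\in\mathcal A_m(\rho)$, then $\kappa_n^{-1}X_+\le X_n\le\kappa_nX_+$, and $(1-\sigma^{n+1}\varepsilon_n)X_n$ has relative error at most $\varepsilon_n$.*

*Proof.* Let $T_{n+1}$ be the Chebyshev polynomial, and define a polynomial $p$ of degree $n$ by

$$1-(1-\sigma y)p(y)=\frac{T_{n+1}(y/(2a^2)-1)}{T_{n+1}(\sigma/(2a^2)-1)}.$$

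Since $\sigma/(2a^2)-1=\sigma(\rho^2+\rho^{-2})/2$, the denominator has modulus $1/\varepsilon_n$. Therefore

$$\frac{1-\varepsilon_n}{1-\sigma y}\le p(y)\le\frac{1+\varepsilon_n}{1-\sigma y},\qquad 0\le y\le4a^2.$$

For $k\le n$ we have $M^kE=M_n^kE$. Hence $E^*p(M^2)E$ and $E^*p(M_n^2)E$ are the same matrix $G$. By (2.1),

$$(1-\varepsilon_n)X^{-1}\le G\le(1+\varepsilon_n)X^{-1}$$

holds for both $X=X_n$ and $X=X_+$. This proves the first assertion. The second follows from the first and the inequality $\sigma^{n+1}(X_n-X_+)\ge0$. □

**Example 2.1.** Let $A\in\mathcal A_{k+1}(\rho)$ be a weighted shift, with positive subdiagonal entries $w_0,\ldots,w_{k-1}$ and zeros elsewhere. All iterates are diagonal, and $X_+=\operatorname{diag}(\chi_0,\ldots,\chi_k)$, where

$$\chi_k=1,\qquad \chi_i=1-\sigma w_i^2/\chi_{i+1}. \tag{2.4}$$

Put $t=\sigma\rho^2$, $x_\infty=1/(1+t)$ and $\varphi(s)=x_\infty(1-ts)/(1-s)$. Since $\sigma a^2=tx_\infty^2$, we have

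$$1-\frac{\sigma a^2}{\varphi(s)}=\varphi(ts),\qquad
1-\frac{2\sigma a^2}{\varphi(s)}=\frac{1-t}{1+t}\cdot\frac{1+ts}{1-ts}. \tag{2.5}$$

Also $\varphi(t)=1$ and $\varphi(-1)=1/2$. If all the weights equal $a$, the diagonal of $X_+$ is $x_k,\ldots,x_0$, where $x_j=\varphi(t^{j+1})$. If instead $A$ is $a$ times a unitary matrix, then $X_j=x_jI$ and $X_+=x_\infty I$.

## 3. Preliminaries on rational functions

By a *rational function* of $A$ and $A^*$ we mean a function

$$F(A)=(c^*\otimes I)L(A)^{-1}(b\otimes I),\qquad L(A)=L_0\otimes I+L_1\otimes A+L_2\otimes A^*, \tag{3.1}$$

where $L_0,L_1,L_2$ are constant square matrices of any size and $b,c$ are constant vectors. It is *defined* at $A$ if $L(A)$ is nonsingular. It has *degree at most $n$* if $L_1$ or $L_2$ has rank at most $n$.

Such representations are standard (see, e.g., [14]). They include all the usual formulas.

**Lemma 3.1.** *Consider an expression built from $I$, $A$ and $A^*$ by scalar multiplications, sums, products and inversions. Suppose that one of the letters $A$, $A^*$ occurs at most $n$ times. Then the expression has a representation* (3.1) *of degree at most $n$ that is defined wherever the expression is.*

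*Proof.* The matrix $I$ is represented by $L=I$. The matrix $A$ is the $(1,2)$ block of the inverse of $\begin{pmatrix}I&-A\\0&I\end{pmatrix}$, and likewise for $A^*$. Scalar factors are absorbed in $b$.

Given representations of $F$ and $F'$, we obtain $F+F'$, $FF'$ and $-F^{-1}$ from the inverses of

$$\begin{pmatrix}L&0\\0&L'\end{pmatrix},\qquad
\begin{pmatrix}L&-bc'^*\otimes I\\0&L'\end{pmatrix},\qquad
\begin{pmatrix}L&b\otimes I\\c^*\otimes I&0\end{pmatrix},$$

respectively. These matrices are nonsingular if $L$ and $L'$ are, provided in the last case that $F$ is nonsingular. Each occurrence of $A$ contributes one nonzero entry to $L_1$, and each occurrence of $A^*$ contributes one to $L_2$. □

In particular, $X_n$ has degree at most $n$.

The function $F(A)^*$ is also of the form (3.1), with the ranks of $L_1$ and $L_2$ interchanged. It has the same error as $F(A)$. In lower bounds we may therefore assume that $\operatorname{rank}L_1\le n$.

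The next lemma gives a condition under which $F$ cannot distinguish a matrix from its leading block.

**Lemma 3.2.** *Let*

$$A=\begin{pmatrix}A^\circ&0\\fg^*&A'\end{pmatrix},$$

*where $f$ and $g$ are vectors, and let $F$ be defined at $A$ and $A^\circ$. For every vector $h$, the vector*

$$(L_1\otimes g^*)L(A^\circ)^{-1}(b\otimes h) \tag{3.2}$$

*lies in the range of $L_1$. If it is zero, then*

$$F(A)\begin{pmatrix}h\\0\end{pmatrix}=\begin{pmatrix}F(A^\circ)h\\0\end{pmatrix}. \tag{3.3}$$

*Proof.* The first assertion follows from $L_1\otimes g^*=L_1(I\otimes g^*)$. Partition $L(A)$ according to the partition of $A$. Its first block column consists of $L(A^\circ)$ and $(I\otimes f)(L_1\otimes g^*)$. If (3.2) vanishes, then $L(A)$ maps $(L(A^\circ)^{-1}(b\otimes h),0)$ to $(b\otimes h,0)$. This gives (3.3). □

## 4. A family of extremal matrices

Let

$$U=\begin{pmatrix}d&\gamma\\\beta&V\end{pmatrix}$$

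be unitary of order $n+1$, with $d$ scalar. Define matrices of orders $n+2$ and $n+1$ by

$$A_U=a\begin{pmatrix}0&0&0\\\sqrt2\beta&V&0\\2d&\sqrt2\gamma&0\end{pmatrix},\qquad
A_U^\circ=a\begin{pmatrix}0&0\\\sqrt2\beta&V\end{pmatrix}.$$

They have the form required in Lemma 3.2, with $f=1$ and $g^*=a(2d,\sqrt2\gamma)$. The matrices $A_U/a$ are instances of Ando's representation [1]. When $U$ is the cyclic shift, one obtains Crabb's matrix [7].

For $\xi=(u/\sqrt2,\,v,\,y/\sqrt2)$, with $u,y\in\mathbf C$ and $v\in\mathbf C^n$, we have

$$\xi^*A_U\xi=a\begin{pmatrix}y\\v\end{pmatrix}^*U\begin{pmatrix}u\\v\end{pmatrix}. \tag{4.1}$$

Its modulus is at most $a(|u|^2+2|v|^2+|y|^2)/2=a|\xi|^2$. Thus

$$r(A_U^\circ)\le r(A_U)\le a.$$

We first treat (1.1). The point of the following lemma is that the same constant works for every $U$. We write $e$ for the first coordinate vector.

**Lemma 4.1.** *If $\sigma=1$, then $e^*X_+(A_U^\circ)e\ge\kappa_n\,e^*X_+(A_U)e$ for every unitary $U$ of order $n+1$.*

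*Proof.* Put $q=\rho^{2n+2}$ and $\eta=(1-\rho^2)/2$. For $|z|=1$, let

$$w=\begin{pmatrix}y\\v\end{pmatrix}-\rho zU\begin{pmatrix}u\\v\end{pmatrix}.$$

Expanding $|w|^2$ and using (4.1), we find

$$(1+\rho^2)\left(|\xi|^2-2\operatorname{Re}z\,\xi^*A_U\xi\right)=|w|^2+\eta\left(|u|^2-|y|^2\right). \tag{4.2}$$

For $u,v,y$ in $H^2$, let $\mathcal J(u,v,y)$ be the integral of the right-hand side. By (2.2), its minimum subject to $(u,v,y)(0)=(1,0,0)$ is $\frac12(1+\rho^2)e^*X_+(A_U)e$. With the additional constraint $y=0$, the minimum is $\frac12(1+\rho^2)e^*X_+(A_U^\circ)e$. By (1.3), it suffices to prove

$$\min\mathcal J\le\eta\,\frac{1-q}{1+q},\qquad \min_{y=0}\mathcal J\ge\eta\,\frac{1+q}{1-q}. \tag{4.3}$$

Define

$$\Delta(\zeta)=\det(I-\zeta V),\qquad \theta(\zeta)=\zeta\left(d+\zeta\gamma(I-\zeta V)^{-1}\beta\right).$$

Taking determinants in

$$\begin{pmatrix}d&\gamma\\-\zeta\beta&I-\zeta V\end{pmatrix}U^*=\begin{pmatrix}1&0\\\gamma^*&V^*-\zeta I\end{pmatrix}$$

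gives

$$\Delta(\zeta)\theta(\zeta)=\zeta\det U\,\det(V^*-\zeta I). \tag{4.4}$$

The eigenvalues $\lambda_1,\ldots,\lambda_n$ of $V$ lie in the closed unit disk. Hence $\theta$ is a Blaschke product vanishing at zero, and $\psi(z)=|\theta(\rho z)|^2$ is at most $\rho^2$ on the unit circle. Jensen's formula gives

$$\int\log\psi=2\log\rho+2\sum_{i=1}^n\log\max\{\rho,|\lambda_i|\}\ge\log q. \tag{4.5}$$

In particular, $\int\psi\ge q$.

*The second inequality in* (4.3). Let $\zeta=\rho z$, and form the row vectors $k=\zeta\gamma(I-\zeta V)^{-1}$ and $\ell=(1,k)$. Then $\zeta\ell U=(\theta(\zeta),k)$. It follows that $\ell w=y-\theta(\zeta)u$. Comparing norms in the same identity gives $|\ell|^2=(1-\psi)/(2\eta)$.

If $y=0$, the Cauchy–Schwarz inequality now gives $|w|^2\ge2\eta\psi|u|^2/(1-\psi)$. Therefore

$$\mathcal J\ge\eta\int\frac{1+\psi}{1-\psi}\,|u|^2\ge\eta\exp\int\log\frac{1+\psi}{1-\psi}\ge\eta\,\frac{1+q}{1-q}.$$

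The middle step uses Jensen's inequality and $\int\log|u|\ge\log|u(0)|=0$. The last step uses (4.5) and the fact that $\log\big((1+\exp s)/(1-\exp s)\big)$ is convex and increasing for $s<0$.

*The first inequality in* (4.3). The triple

$$\Xi(\zeta)=\big(\Delta(\zeta),\ \zeta\operatorname{adj}(I-\zeta V)\beta,\ \Delta(\zeta)\theta(\zeta)\big)$$

is polynomial in $\zeta$, and $\Xi(0)=(1,0,0)$. Its components $(u,v,y)$ satisfy $\binom yv=\zeta U\binom uv$. Put

$$(u_1,v_1,y_1)=\frac{\Xi(\rho z)}{\Delta(\rho z)},\qquad (u_2,v_2,y_2)=\frac{q\,\Xi(z/\rho)}{\Delta(\rho z)}.$$

Both triples belong to $H^2$, and

$$\begin{pmatrix}y_1\\v_1\end{pmatrix}=\rho zU\begin{pmatrix}u_1\\v_1\end{pmatrix},\qquad
\begin{pmatrix}y_2\\v_2\end{pmatrix}=\rho^{-1}zU\begin{pmatrix}u_2\\v_2\end{pmatrix}. \tag{4.6}$$

On the unit circle, $u_1=1$ and $|y_1|^2=\psi$. By (4.4) and the identity $|\bar\lambda_i-z/\rho|=|1-\rho\lambda_iz|/\rho$, we also have $|y_2|^2=q$. Taking the inner product of the two equations in (4.6) gives $y_1\bar y_2=u_1\bar u_2$. Hence $|u_2|^2=q\psi$.

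Let $(u,v,y)$ be the sum of the two triples. The cross terms in $|u|^2-|y|^2$ cancel, so

$$|u|^2-|y|^2=(1-q)(1-\psi).$$

By (4.6), $w=2\eta\binom{y_2}{v_2}$. Taking norms in the second equation of (4.6) gives

$$2\eta\left(|y_2|^2+|v_2|^2\right)=|y_2|^2-|u_2|^2=q(1-\psi).$$

Thus $|w|^2=2\eta q(1-\psi)$, and

$$\mathcal J=\eta(1+q)\int(1-\psi)\le\eta(1+q)(1-q).$$

The value of $(u,v,y)$ at zero is $(1+q,0,0)$. Dividing the triple by $1+q$ completes the proof. □

For (1.2) a single matrix suffices, because the whole diagonal changes by the required factor.

**Lemma 4.2.** *Let $\sigma=-1$, and let $U$ be the cyclic shift with ones on the subdiagonal and in the upper right corner. Then $X_+(A_U)=\operatorname{diag}(\chi_0,\ldots,\chi_{n+1})$ and $X_+(A_U^\circ)=\operatorname{diag}(\chi_0^\circ,\ldots,\chi_n^\circ)$, with*

$$|\chi_i-\chi_i^\circ|\ge\varepsilon_n(\chi_i+\chi_i^\circ),\qquad 0\le i\le n.$$

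*Proof.* For $n=0$ we have $\chi_0=1+4a^2=\kappa_0$ and $\chi_0^\circ=1$. For $n\ge1$, the matrix $A_U$ is the shift with weights $\sqrt2a,a,\ldots,a,\sqrt2a$. From (2.4) and (2.5),

$$\chi_i=\varphi(-t^{n+1-i}),\qquad \chi_i^\circ=\varphi(t^{n+1-i}),\qquad 1\le i\le n.$$

The second identity in (2.5) then gives

$$\frac{\chi_0^\circ}{\chi_0}=\left(\frac{1+t^{n+1}}{1-t^{n+1}}\right)^2\in\{\kappa_n,\kappa_n^{-1}\}.$$

The maps $\chi\mapsto1+w_i^2/\chi$ do not increase the distance $|\log(\chi/\chi')|$. Hence $|\log(\chi_i/\chi_i^\circ)|\ge\log\kappa_n$ for all $i\le n$. Finally, $(\kappa_n-1)/(\kappa_n+1)=\varepsilon_n$. □

We shall parametrize the matrices $U$ by a sphere, using a version of the Schur parametrization. Let $\mathcal U$ be the compact set of unitary upper Hessenberg matrices of order $n+1$ with nonnegative subdiagonal. Rows and columns are numbered $0,\ldots,n$.

**Lemma 4.3.** *Every unit row vector $\omega\in\mathbf C^{n+1}$ is the first row of some $U\in\mathcal U$. If $\omega_k$ is its last nonzero entry, then every such $U$ has the form $U'\oplus U''$, where $U'$ has order $k+1$ and is determined by $\omega$.*

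*Proof.* Complete $\omega$ to a unitary matrix. A QR factorization of the last $n$ rows replaces them by an upper trapezoidal matrix $R$ with nonnegative diagonal. This proves existence.

For any such $U$, the last $n$ rows satisfy $R^*R=I-\omega^*\omega$. The leading $k\times k$ block of this matrix is positive definite. Cholesky elimination therefore determines the first $k$ rows of $R$ from $\omega$, and shows that they vanish beyond column $k$. Rows $0,\ldots,k$ of $U$ are thus orthonormal and supported in columns $0,\ldots,k$. Since $U$ is unitary, it splits as stated. □

## 5. Best rational approximation

We can now prove the main result.

**Theorem 5.1.** *Consider either equation, with $0<\rho<1$ and $m\ge n+2$. Let $F$ be a rational function of degree at most $n$ that is defined on $\mathcal A_m(\rho)$. Then*

$$\max_{A\in\mathcal A_m(\rho)}\|X_+^{-1/2}(F(A)-X_+)X_+^{-1/2}\|\ \ge\ \frac{2\rho^{2n+2}}{1+\rho^{4n+4}}.$$

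*Equality holds for $F=(1-\sigma^{n+1}\varepsilon_n)X_n$.*

*Proof.* In view of Theorem 2.4, only the lower bound remains. Let $\varepsilon$ be the maximum, and assume $\operatorname{rank}L_1\le n$. Both $F$ and $X_+$ respect direct sums. Padding with zeros therefore shows that $F$ is defined, with relative error at most $\varepsilon$, on $\mathcal A_k(\rho)$ for every $k\le m$. In particular, this holds at all $A_U$ and $A_U^\circ$.

*Equation* (1.1). For $U\in\mathcal U$, let

$$\Phi(U)=(L_1\otimes g^*)L(A_U^\circ)^{-1}(b\otimes e),\qquad g^*=a(2d,\sqrt2\gamma).$$

This is a continuous map into the range of $L_1$. If $U=U'\oplus U''$ as in Lemma 4.3, then $A_U^\circ=A_{U'}^\circ\oplus aU''$, and both $e$ and $g$ belong to the first summand. Thus $\Phi(U)$ depends only on the first row $\omega$ of $U$.

The map $U\mapsto\omega$ is a continuous surjection from a compact space onto the sphere $S^{2n+1}$, so it is a quotient map. Hence $\Phi$ is a continuous function of $\omega$.

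Changing the sign of the first row keeps $U$ in $\mathcal U$, leaves $A_U^\circ$ unchanged and replaces $g$ by $-g$. So $\Phi$ is a continuous odd map from $S^{2n+1}$ into a real vector space of dimension at most $2n$. By the Borsuk–Ulam theorem, it has a zero.

For a corresponding $U$, Lemma 3.2 gives $e^*F(A_U)e=e^*F(A_U^\circ)e$. Put $\chi=e^*X_+(A_U)e$ and $\chi^\circ=e^*X_+(A_U^\circ)e$. The common value is within $\varepsilon\chi$ of $\chi$ and within $\varepsilon\chi^\circ$ of $\chi^\circ$. By Lemma 4.1,

$$\varepsilon\ge\frac{\chi^\circ-\chi}{\chi^\circ+\chi}\ge\frac{\kappa_n-1}{\kappa_n+1}=\varepsilon_n.$$

*Equation* (1.2). Take $U$ as in Lemma 4.2. The vector (3.2) is linear in $h\in\mathbf C^{n+1}$ and lies in a space of dimension at most $n$. It therefore vanishes for some $h\ne0$.

Let $h_i'=\operatorname{sign}(\chi_i-\chi_i^\circ)h_i$. By (3.3), the number $h'^*F(A_U^\circ)h$ is within $\varepsilon\sum\chi_i|h_i|^2$ of $\sum\chi_i\bar h_i'h_i$. It is also within $\varepsilon\sum\chi_i^\circ|h_i|^2$ of $\sum\chi_i^\circ\bar h_i'h_i$. Consequently,

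$$\sum_{i=0}^n|\chi_i-\chi_i^\circ|\,|h_i|^2\le\varepsilon\sum_{i=0}^n(\chi_i+\chi_i^\circ)|h_i|^2.$$

Lemma 4.2 gives $\varepsilon\ge\varepsilon_n$. □

There is also an exact result for the class $\|A\|\le1/2$, which contains critical equations. For $\sigma=\rho=1$, we extend the notation of Example 2.1 by setting $x_j=(j+2)/(2j+2)$ and $x_\infty=1/2$.

**Theorem 5.2.** *For equation* (1.1), *let $F$ be a rational function of degree at most $n$ that is defined for all $A$, of every order, with $\|A\|\le1/2$. Then*

$$\sup_{\|A\|\le1/2}\|F(A)-X_+(A)\|\ge\frac1{4n+4}.$$

*Equality holds for $F=X_n-I/(4n+4)$.*

*Proof.* By induction, the $X_n$ decrease and $X_n\ge x_nI$. Hence $X_+$ exists and $X_+\ge I/2$. A second induction, based on

$$X_{n+1}-X_+=A^*X_+^{-1}(X_n-X_+)X_n^{-1}A,$$

gives

$$0\le X_n-X_+\le\left(x_n-\tfrac12\right)I=\frac{I}{2n+2}. \tag{5.1}$$

The stated function therefore has error at most $1/(4n+4)$.

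For the lower bound, let $A$ be the shift of order $n+1+p$ with all weights $1/2$, and let $A^\circ$ be its leading block of order $n+1$. As above, (3.3) holds for some unit vector $h$. By (2.4), the diagonal entries of $X_+(A^\circ)$ are at least $x_n$, while the first $n+1$ diagonal entries of $X_+(A)$ are at most $x_p$. So $F$ has error at least $(x_n-x_p)/2$ at $A$ or at $A^\circ$. Now let $p\to\infty$. □

For scalar $A$, Newman's theorem [21] gives an error $O(\exp(-c\sqrt n))$ on the same class. The slow convergence of Algorithm 2.1 in the critical case can thus be avoided for scalars. Uniformly over matrices of all orders, it cannot be avoided by any rational functions of the same degree.

## 6. Operation counts

A *rational algorithm* starts from $I$ and $A$. Each step multiplies two available matrices or inverts one. Linear combinations and adjoints of available matrices are available at no cost, and the output is an available matrix. The *cost* is the number of steps.

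In this section, the steps and coefficients may depend on $\rho$, $m$ and the tolerance $\varepsilon$, but not on $A$. No breakdown is allowed on $\mathcal A_m(\rho)$.

**Algorithm 6.1** (cyclic reduction, cf. [19]). Set $A_0=A$, $Q_0=P_0=I$, $\sigma_0=\sigma$, and $\sigma_k=1$ for $k\ge1$. For $k=0,1,\ldots$, form

$$\begin{aligned}
A_{k+1}&=A_kQ_k^{-1}A_k,\\
P_{k+1}&=P_k-\sigma_kA_k^*Q_k^{-1}A_k,\\
Q_{k+1}&=Q_k-\sigma_k\left(A_k^*Q_k^{-1}A_k+A_kQ_k^{-1}A_k^*\right).
\end{aligned}$$

Each iteration costs at most six operations. The first $k$ iterations repeatedly eliminate the odd-numbered blocks of $I-\sqrt\sigma M_{2^k-1}$, up to an irrelevant sign of the off-diagonal blocks. After the first elimination the matrix is positive definite for either equation, so there is no breakdown. The final Schur complement is $P_k=X_{2^k-1}$.

For $0<\varepsilon<1$, define

$$N=\min\{n\ge 0:\varepsilon_n\le\varepsilon\}=\left\lceil\frac{\operatorname{arccosh}(1/\varepsilon)}{2\log(1/\rho)}\right\rceil-1. \tag{6.1}$$

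**Theorem 6.2.** *Let $N\ge1$ and $m\ge2$. For either equation, the least cost $s$ of a rational algorithm with relative error at most $\varepsilon$ on $\mathcal A_m(\rho)$ satisfies*

$$\log_5\min\{N,m-1\}\le s\le6\lceil\log_2(N+1)\rceil.$$

*Proof.* The upper bound follows from Algorithm 6.1, with the scaling of Theorem 2.4.

For the lower bound, write each result as an expression in $A$ and $A^*$. Let $\Lambda$ count all occurrences of these letters in $A$, in the results obtained so far, and in the adjoints of all these matrices. Initially $\Lambda=2$. Any available matrix has an expression with at most $\Lambda$ occurrences. A new result and its adjoint therefore add at most $4\Lambda$.

After $s$ steps, $\Lambda\le2\cdot5^s$. By Lemma 3.1, the output has degree at most $n=5^s$. If $n<\min\{N,m-1\}$, Theorem 5.1 gives a worst-case error of at least $\varepsilon_n>\varepsilon$, which is a contradiction. □

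For $\rho\ge1/2$ and $\varepsilon\le1/2$,

$$\log(N+1)=\log\frac1{1-\rho}+\log\log\frac1\varepsilon+O(1).$$

The first term corresponds to the initial slow phase of cyclic reduction, and the second to its quadratic convergence. When $m>N$, both are necessary, up to a constant factor.

**Example 6.1.** For normal $A\in\mathcal A_m(\rho)$, we have $X_+=(I+H^{1/2})/2$, where $H=I-4\sigma A^*A$. The spectrum of $H$ lies between $1$ and $((1-t)/(1+t))^2$.

We use the scaled Newton iteration (cf. [4]). Suppose that $Y$ is a function of $H$ with $\lambda^{-1}I\le YH^{-1/2}\le\lambda I$. Then $(Y+HY^{-1})/(2\lambda')$ satisfies the same inequalities with

$$\lambda'=\left(\frac{\lambda+\lambda^{-1}}2\right)^{1/2}\le\min\left\{\lambda^{1/2},\ 1+\frac{(\lambda-1)^2}4\right\}$$

in place of $\lambda$. Starting from $Y=I$, we reach relative error $\varepsilon$ at cost

$$O\left(\log\log\frac3{1-\rho}+\log\log\frac3\varepsilon\right).$$

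For fixed $\varepsilon$ and large order, the cost for general matrices is therefore exponentially larger than for normal matrices as $\rho\to1$.

## 7. Adaptive algorithms

Practical methods choose scalings and shifts from the data, and they use matrix factorizations. We now allow both.

An *adaptive algorithm* is defined like a rational algorithm, but its steps and coefficients may depend on $A$ in any way, even through $X_+(A)$. It may also do either of the following at unit cost:

1. compute an LU, Cholesky or QR factorization, without pivoting, of an available nonsingular matrix;
2. introduce an arbitrary diagonal matrix or an arbitrary matrix of rank one.

Fix a $2\times2$ block partition with square diagonal blocks, and put

$$\nu(B)=\max\{\operatorname{rank}B_{12},\operatorname{rank}B_{21}\}.$$

The rank inequalities used below are familiar from the theory of semiseparable matrices [25].

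**Lemma 7.1.** *If $\nu(A)\le1$, the output $F$ of an adaptive algorithm of cost $s$ satisfies $\nu(F)\le2\cdot7^s$.*

*Proof.* Clearly $\nu(B^*)=\nu(B)$, and both $\nu(B+C)$ and $\nu(BC)$ are at most $\nu(B)+\nu(C)$.

Let $B$ be nonsingular and let $\mathcal V$ be the second coordinate subspace. The kernels of $B_{12}$ and $(B^{-1})_{12}$ are $\mathcal V\cap B^{-1}\mathcal V$ and $\mathcal V\cap B\mathcal V$, which have equal dimension. Inversion thus preserves the rank of the $(1,2)$ block, and likewise that of the $(2,1)$ block. In particular, the two off-diagonal blocks of a unitary matrix have equal rank.

If $B=LR$ with $L$ lower triangular and $R$ upper triangular, then $B_{21}=L_{21}R_{11}$ and $B_{12}=L_{11}R_{12}$. Hence $\nu(L),\nu(R)\le\nu(B)$. If $B=WR$ with $W$ unitary, then $B_{21}=W_{21}R_{11}$. Hence $\nu(W)\le\nu(B)$ and $\nu(R)\le2\nu(B)$.

Let $\Lambda\ge1$ bound the sum of $\nu$ over $A$ and all results obtained so far. Every available matrix has $\nu\le2\Lambda$, so one step adds at most $6\Lambda$ to the sum. We may start with $\Lambda=1$, and the assertion follows. □

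Let $J$ be the lower shift of order $k$, and let $Z$ be the cyclic shift obtained by adding a one in the upper right corner. Put

$$B_k=\frac a2\begin{pmatrix}J+Z&J-Z\\J-Z&J+Z\end{pmatrix}=W(aJ\oplus aZ)W,\qquad W=\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}.$$

Then $\|B_k\|=a$ and $\nu(B_k)=1$. Note that $B_k$ differs from a normal matrix by a matrix of rank one.

**Lemma 7.2.** *Let $0<\rho<1$, or let $\sigma=\rho=1$. If $\operatorname{rank}F_{12}<k$, then the relative error of $F$ as an approximation to $X_+(B_k)$ is at least $\rho^{2k}/(2k+1)$.*

*Proof.* By Example 2.1, $X_+(B_k)=W(D\oplus x_\infty I)W$, where $D=\operatorname{diag}(x_{k-1},\ldots,x_0)$. If the relative error is $\varepsilon$, there is a matrix $G$ of norm $\varepsilon$ such that

$$2F_{12}=D-x_\infty I+\begin{pmatrix}D^{1/2}&x_\infty^{1/2}I\end{pmatrix}G\begin{pmatrix}D^{1/2}\\-x_\infty^{1/2}I\end{pmatrix}.$$

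Multiply on both sides by $(D+x_\infty I)^{-1/2}$. The last term then has norm at most $\varepsilon$. Since $F_{12}$ is singular,

$$\varepsilon\ge\min_{0\le j<k}\frac{|x_j-x_\infty|}{x_j+x_\infty}
=\min_{0\le j<k}\frac{|t|^{j+1}}{\sum_{i=0}^{j}t^i+\sum_{i=0}^{j+1}t^i}\ge\frac{\rho^{2k}}{2k+1}.\qquad\square$$

For adaptive algorithms, the dependence on the order $m$ can be determined as well.

**Theorem 7.3.** *Let $0<\rho<1$ and $0<\varepsilon\le1-\rho$. Suppose that $N\ge1$ in* (6.1), *and put $K=\min\{m,N\}$. For either equation, the least worst-case cost $s$ of an adaptive algorithm with relative error at most $\varepsilon$ on $\mathcal A_m(\rho)$ satisfies*

$$c\log K-C\le s\le C\log K+C,$$

*where $c$ and $C$ are positive absolute constants.*

*Proof.* For the lower bound, put $k=\lfloor K^{1/4}/5\rfloor$. We may assume $k\ge1$. By (6.1),

$$N\le\frac{\log(2/\varepsilon)}{2(1-\rho)}\le\varepsilon^{-2},$$

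so $2k+1\le3k\le\frac35\varepsilon^{-1/2}$. Also $2k\le N$ and $2\rho^{2N}>\varepsilon_{N-1}>\varepsilon$. Therefore

$$\frac{\rho^{2k}}{2k+1}>\frac{(\varepsilon/2)^{1/2}}{\frac35\varepsilon^{-1/2}}>\varepsilon.$$

Apply the algorithm to the matrix $B_k\oplus0$ of order $m$, partitioned after the first $k$ indices. The leading block of order $2k$ of the output approximates $X_+(B_k)$ with relative error at most $\varepsilon$. Lemmas 7.1 and 7.2 give $2\cdot7^s\ge k$, as required.

For the upper bound, Algorithm 6.1 has cost $O(1+\log N)$. It remains to achieve cost $O(1+\log m)$. We do this by doubling a Krylov sequence, as in [16].

Choose a diagonal matrix $D$ with distinct entries in $(0,a)$. For $0\le\tau\le1$, the matrix $A_\tau=(1-\tau)A+\tau D$ lies in $\mathcal A_m(\rho)$. The polynomial $\det(\sigma\lambda^2A_\tau^*-\lambda I+A_\tau)$ has $2m$ simple zeros when $\tau=1$. Its leading coefficient and discriminant are polynomials in $\tau$, so the same holds for all small $\tau>0$. By (2.1), $X_+$ is continuous on $\mathcal A_m(\rho)$. It therefore suffices to compute $X_+(A_\tau)$ exactly for a small $\tau>0$, and we rename this matrix $A$.

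Now $A$ is nonsingular, and (2.3) gives

$$H\begin{pmatrix}I\\S\end{pmatrix}=\begin{pmatrix}I\\S\end{pmatrix}S,\qquad
H=\begin{pmatrix}0&I\\-\sigma A^{-*}A&\sigma A^{-*}\end{pmatrix}.$$

The eigenvalues of $H$, and hence those of $S$, are simple. So $S$ has a cyclic vector $v$. Put $w=\binom{v}{Sv}$, introduce the four rank-one blocks of $G_0=ww^*$, and compute

$$H_0=H,\qquad G_{j+1}=G_j+H_jG_jH_j^*,\qquad H_{j+1}=H_j^2.$$

For $j=\lceil\log_2m\rceil$, the $(1,1)$ block of $G_j$ is $\Gamma=\sum_{0\le i<2^j}S^ivv^*S^{*i}>0$, and the $(2,1)$ block is $S\Gamma$. We obtain $S$, and then $X_+=I-\sigma A^*S$, at total cost $O(1+\log m)$. □

The last construction uses the vector $Sv$ and is not proposed as a numerical method. It shows that the dependence of the lower bound on $m$ is correct for this class of algorithms.

We finish with the critical case, where linear convergence is the best that can hold uniformly in the order.

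**Corollary 7.4.** *Consider* (1.1) *with $\|A\|\le1/2$, for matrices of all orders. For every $s\ge0$ there is a critical equation in this class on which every adaptive algorithm of cost at most $s$ has relative error at least $1/(4\cdot7^s+3)$. At cost at most $s$, Algorithm* 6.1 *has relative error at most $2^{-\lfloor s/6\rfloor}$ on the whole class.*

*Proof.* Apply Lemmas 7.1 and 7.2 with $\rho=1$ and $k=2\cdot7^s+1$. The equation is critical because $X_+^{-1}A=Z$ on the summand $Z/2$. The upper bound follows from (5.1), the inequality $X_+\ge I/2$ and the identity $P_j=X_{2^j-1}$. □

## References

1. T. Ando, *Structure of operators with numerical radius one*, Acta Sci. Math. (Szeged) **34** (1973), 11–15.
2. D. S. Bernstein and C. F. Van Loan, *Rational matrix functions and rank-1 updates*, SIAM J. Matrix Anal. Appl. **22** (2000), 145–154.
3. D. A. Bini, S. Massei, and L. Robol, *On the decay of the off-diagonal singular values in cyclic reduction*, Linear Algebra Appl. **519** (2017), 27–53.
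4. R. Byers and H. Xu, *A new scaling for Newton's iteration for the polar decomposition and its backward stability*, SIAM J. Matrix Anal. Appl. **30** (2008), 822–843.
5. C.-Y. Chiang, E. K.-W. Chu, C.-H. Guo, T.-M. Huang, W.-W. Lin, and S.-F. Xu, *Convergence analysis of the doubling algorithm for several nonlinear matrix equations in the critical case*, SIAM J. Matrix Anal. Appl. **31** (2009), 227–247.
6. C.-Y. Chiang and M. M. Lin, *The shifting technique for computing the extreme solutions of $X+A^\top X^{-1}A=Q$*, arXiv:1302.6752.
7. M. J. Crabb, *The powers of an operator of numerical radius one*, Michigan Math. J. **18** (1971), 253–256.
8. J. C. Engwerda, A. C. M. Ran, and A. L. Rijkeboer, *Necessary and sufficient conditions for the existence of a positive definite solution of the matrix equation $X+A^*X^{-1}A=Q$*, Linear Algebra Appl. **186** (1993), 255–275.
9. A. Ferrante and B. C. Levy, *Hermitian solutions of the equation $X=Q+NX^{-1}N^*$*, Linear Algebra Appl. **247** (1996), 359–373.
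10. S. D. Fisher and C. A. Micchelli, *The $n$-width of sets of analytic functions*, Duke Math. J. **47** (1980), 789–801.
11. G. H. Golub and G. Meurant, *Matrices, moments and quadrature with applications*, Princeton University Press, Princeton, NJ, 2010.
12. C.-H. Guo, *Convergence rate of an iterative method for a nonlinear matrix equation*, SIAM J. Matrix Anal. Appl. **23** (2001), 295–302.
13. C.-H. Guo and P. Lancaster, *Iterative solution of two matrix equations*, Math. Comp. **68** (1999), 1589–1603.
14. P. Hrubeš and A. Wigderson, *Non-commutative arithmetic circuits with division*, Theory Comput. **11** (2015), 357–393.
15. I. G. Ivanov, V. I. Hasanov, and F. Uhlig, *Improved methods and starting values to solve the matrix equations $X\pm A^*X^{-1}A=I$ iteratively*, Math. Comp. **74** (2005), 263–278.
16. W. Keller-Gehrig, *Fast algorithms for the characteristic polynomial*, Theoret. Comput. Sci. **36** (1985), 309–317.
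17. D. Kressner, P. Kürschner, and S. Massei, *Low-rank updates and divide-and-conquer methods for quadratic matrix equations*, arXiv:1903.02343.
18. W.-W. Lin and S.-F. Xu, *Convergence analysis of structure-preserving doubling algorithms for Riccati-type matrix equations*, SIAM J. Matrix Anal. Appl. **28** (2006), 26–39.
19. B. Meini, *Efficient computation of the extreme solutions of $X+A^*X^{-1}A=Q$ and $X-A^*X^{-1}A=Q$*, Math. Comp. **71** (2002), 1189–1204.
20. Y. Nakatsukasa and R. W. Freund, *Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: the power of Zolotarev's functions*, SIAM Rev. **58** (2016), 461–493.
21. D. J. Newman, *Rational approximation to $|x|$*, Michigan Math. J. **11** (1964), 11–14.
22. N. Nisan, *Lower bounds for non-commutative computation*, Proc. 23rd ACM Symposium on Theory of Computing, 1991, 410–418.
23. F. Poloni, *Iterative and doubling algorithms for Riccati-type matrix equations: a comparative introduction*, arXiv:2005.08903.
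24. R. Raz, *Polynomial lower bounds for arithmetic circuits over non-commutative rings*, arXiv:2604.22006.
25. R. Vandebril, M. Van Barel, and N. Mastronardi, *Matrix computations and semiseparable matrices*, Vol. I, Johns Hopkins University Press, Baltimore, MD, 2008.
26. X. Zhan and J. Xie, *On the matrix equation $X+A^TX^{-1}A=I$*, Linear Algebra Appl. **247** (1996), 337–345.
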